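\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\score}{score}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{f_r^\star}
\newcommand{\geco}{\textsc{GECO}}
\newcommand{\sgeco}{\textsc{SDP-GECO}}
\def\bA{\mathbf{A}}\def\bD{\mathbf{D}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}
\def\bM{\mathbf{M}}\def\bN{\mathbf{N}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}\def\bS{\mathbf{S}}\def\bT{\mathbf{T}}\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
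\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}\def\one{\mathbf{1}}
\def\sE{\mathsf{E}}\def\sJ{\mathsf{J}}\def\sR{\mathsf{R}}\def\sU{\mathsf{U}}
\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}

\title{Greedy Logistic PCA and Word Embeddings:\\ Approximation Guarantees without Strong Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove approximation guarantees for logistic PCA and for the \texttt{word2vec} objective that hold on every input, with no condition number, norm bound or generative model. For logistic PCA on an $n\times d$ matrix, $r$ greedy rank one steps recover an $\Omega(1/(r\log d))$ fraction of the optimal rank $r$ gain in log-likelihood, and $(r/\eps)^{O(r)}\log d$ steps recover a $1-\eps$ fraction. If the entries carry random noise of rate $\eta$, the number of steps drops to a polynomial in $r$, $1/\eps$, $1/\eta$ and $\log nd$. A greedy algorithm with semidefinite selection has similar worst case guarantees for \texttt{word2vec}. We also show that greedy needs the factor $\log d$, and that without noise it loses a power of $r$ after any polynomial number of steps.
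\end{abstract}

\section{Introduction}
Low rank models of binary and count data are fitted by maximum likelihood. For $\bA\in[0,1]^{n\times d}$, logistic PCA~\cite{CDS} is the problem
\begin{equation}\label{eq:lpca}
\sup_{\rank(\Theta)\le r}\ell(\Theta),\qquad \ell(\Theta)=\sum_{i,j}\Big[A_{ij}\Theta_{ij}-\log\big(1+e^{\Theta_{ij}}\big)\Big].
\end{equation}
Skip-gram with negative sampling, or \texttt{word2vec}~\cite{Mik}, is a weighted version of the same problem~\cite{LG}. The supremum in~\eqref{eq:lpca} is zero for a binary matrix exactly when its sign rank is at most $r$, which is NP-hard to decide already for $r=3$~\cite{BK}. So the loss $-\ell$ cannot be approximated within any factor unless P$=$NP. What one can hope to approximate is the \emph{gain}
\[
f(\Theta)=\ell(\Theta)-\ell(\mathbf 0),\qquad \opt=\sup_{\rank(\Theta)\le r}f(\Theta).
\]

Khanna, Elenberg, Dimakis and Negahban~\cite{KEDN} studied this measure by analogy with submodular maximization. Their guarantee for $k$ greedy rank one steps reads
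\begin{equation}\label{eq:kedn}
f(\Theta_k)\ge\big(1-e^{-k/(\kappa r)}\big)\opt,
\end{equation}
where $\kappa$ is the restricted condition number of $\ell$. Both of their experiments, on clustering and on word embeddings, run greedy on~\eqref{eq:lpca}. But the logistic likelihood is asymptotically linear along every ray, so $\kappa=\infty$ and~\eqref{eq:kedn} says nothing about it. This paper asks what greedy achieves on these objectives.

\subsection{Rescaling in Place of Curvature}
Strong concavity lets the gradient detect any better solution. Without it, a good rank $r$ matrix may have entries of vastly different sizes, and its largest entries then determine its correlation with the gradient. We use two other properties of~\eqref{eq:lpca}: each entry contributes a bounded gain, and rescaling rows and columns does not raise the rank. A row with gain $\gamma$ can afford to have about $\gamma$ of its entries shrunk. Shrinking the right columns makes its remaining large entries numerous enough for the gradient to detect them. One rescaling serves all rows with comparable gain, so $O(\log d)$ rescalings serve the whole matrix. They appear only in the analysis.

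\subsection{Informal Result and Related Work}
\begin{theorem}[Approximation Guarantees, Informal]
Let $\Theta_k$ be the $k$th greedy iterate for logistic PCA. For every data matrix,
\[
f(\Theta_r)\ge\frac{c}{r\log d}\,\opt,\qquad\text{and}\qquad f(\Theta_k)\ge(1-\eps)\opt\quad\text{for }k=(r/\eps)^{O(r)}\log d .
\]
If each entry of an arbitrary binary matrix is first flipped with probability $\eta$, then $k=\mathrm{poly}(r,1/\eps,1/\eta,\log nd)$ suffices. Without noise, $\mathrm{poly}(r,\log d)$ steps do not guarantee any constant fraction of $\opt$. For \texttt{word2vec} on any corpus, a polynomial time greedy algorithm satisfies the two displayed bounds up to an extra factor $r$ in the first and an extra logarithm in the second, with $d$ replaced by the corpus size.
\end{theorem}

\paragraph{Related work:}
Existing guarantees for rank constrained concave maximization are of two kinds. The first kind depends on a condition number. Besides~\eqref{eq:kedn}, there are algorithms that match $\opt$ using rank roughly $\kappa r$~\cite{LB,AS21,AS22}. For sparse least squares, a linear dependence on $\kappa$ is essentially necessary under a small set expansion hypothesis~\cite{LMW}. Applying such results to~\eqref{eq:lpca} requires a change of problem. One either adds a ridge penalty~\cite{SH} or assumes $|\Theta_{ij}|\le B$, in which case $\kappa$ is of order $e^B$.

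The second kind depends on the norm of the solution. Shalev-Shwartz, Gonen and Shamir~\cite{SGS}, who introduced the algorithm that we analyze, prove
\[
f(\Theta_k)\ge f(\bX)-O\big(\|\bX\|_*^2/k\big)\quad\text{for every }\bX .
\]
Norm bounds are also assumed in one bit matrix completion~\cite{DPBW} and in greedy weighted low rank approximation~\cite{BRW}. In~\eqref{eq:lpca} no such bound is available, and the supremum need not be attained. Algorithms for general entrywise losses~\cite{SWZ,WY} need neither assumption, but they concern functions of the residual $A_{ij}-\Theta_{ij}$ that obey an approximate triangle inequality. This excludes the logistic loss.

Our rescaling argument descends from Forster's theorem~\cite{For}, which says that an $n\times d$ sign matrix of sign rank $r$ has spectral norm at least $\sqrt{nd}/r$. That theorem concerns data that are fitted perfectly. Theorem~\ref{thm:ratio} extends it, up to a logarithm, to arbitrary data and arbitrarily small gain. Low sign rank is known not to imply a large margin on all entries~\cite{BVW,She,HHL}. Our lower bound needs, and constructs, a separation that persists when only a small fraction of the entries must be fitted. It uses oscillating polynomial thresholds, an idea from lower bounds for learning halfspaces with Massart noise~\cite{DK,NT}.

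\paragraph{Our contributions:}
To our knowledge, Theorems~\ref{thm:ratio}--\ref{thm:scheme} are the first multiplicative guarantees for these two objectives that hold on all inputs and depend only logarithmically on the size of the data. Theorem~\ref{thm:noise} gives polynomial bounds for noisy data. Theorems~\ref{thm:lower} and~\ref{thm:log} show that no bound of the form~\eqref{eq:kedn} holds for logistic PCA with $\kappa=\mathrm{poly}(r,\log d)$, or with $\kappa$ any function of $r$ alone.

\section{Background}
Bold letters denote vectors and matrices, and $\bX_i$ is the $i$th row of $\bX$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\bZ^{\circ2}$ for the entrywise square. For positive weights $\bb\in\R^d$ let $\|\bx\|_b^2=\sum_jb_jx_j^2$ and $b(\sJ)=\sum_{j\in\sJ}b_j$. The letters $c,C$ denote positive absolute constants that may change from line to line. The sign rank of a binary or sign matrix is the least rank of a real matrix that is positive on its ones and negative elsewhere.

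We use four known results. The first says that shrinking a few coordinates makes a subspace incoherent. It is Theorem~2 of Cohen et al.~\cite{CLM}, applied to the subspace $\mathrm{diag}(\bb)^{1/2}\cV$ with leverage score bounds $rb_j/s$.

\begin{fact}\label{fact:cap}
Let $\cV\subseteq\R^d$ be a subspace of dimension at most $r$ and let $s>0$. There is a diagonal matrix $\bD_s$ with entries in $[0,1]$ such that the set $\sJ_s=\{j:(\bD_s)_{jj}<1\}$ has $b(\sJ_s)\le s$, and
\[
\|\bx\|_\infty^2\le\frac rs\,\|\bx\|_b^2\qquad\text{for all }\bx\in\bD_s\cV .
\]
\end{fact}

\begin{fact}[Halfspace containers~\cite{BKMS}]\label{fact:cont}
For every finite $\sU\subset\R^q$ and $\rho\in(0,1/2]$ there is a family of $(q/\rho)^{O(q)}$ subsets of $\sU$ such that the intersection of $\sU$ with any halfspace is contained in a member that has at most $\rho|\sU|$ additional points.
\end{fact}

\begin{fact}[Grothendieck rounding~\cite{AN}]\label{fact:an}
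Given a matrix $\bM$, one can find in polynomial time signs $x_i,y_j\in\{\pm1\}$ such that $\sum M_{ij}x_iy_j\ge c\sum M_{ij}\ip{\xi_i}{\zeta_j}$ for all unit vectors $\xi_i,\zeta_j$.
\end{fact}

\begin{fact}[Warren's bound, see~\cite{Alon}]\label{fact:warren}
A system of $m$ real polynomials of degree at most $D$ in $l\le m$ variables has at most $(8eDm/l)^l$ sign patterns in $\{-,0,+\}^m$.
\end{fact}

\section{Setup}
We treat both objectives together. Put $h(t)=\log\cosh(t/2)$ and $\psi(t)=\log\frac{2}{1+e^{-t}}=t/2-h(t)$. Given nonnegative $n\times d$ matrices $\bP$ and $\bN$ of positive and negative counts, let $\bW=\bP+\bN$ and $\bG=(\bP-\bN)/2$. The gain is
\begin{equation}\label{eq:gain}
f(\Theta)=\sum_{i,j}f_{ij}(\Theta_{ij}),\qquad f_{ij}(t)=P_{ij}\psi(t)+N_{ij}\psi(-t)=G_{ij}t-W_{ij}h(t).
\end{equation}

\begin{defin}[Admissible Counts]
The counts are admissible if we are given vectors $\ba,\bb$ with $a_i>0$ and $b_j\ge1$ such that, with $\bar b=\sum_jb_j$,
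\[
N_{ij}\le a_ib_j\le W_{ij}\quad\text{for all }i,j,\qquad \sum_jP_{ij}\le a_i\bar b\quad\text{for all }i .
\]
We write $\bQ=\ba\bb^\top$ and $\Lambda=\log_2(2\bar b)$.
\end{defin}

Logistic PCA has $P_{ij}=A_{ij}$ and $N_{ij}=1-A_{ij}$. It is admissible with $a_i=b_j=1$, so that $G_{ij}=A_{ij}-\frac12$ and $\Lambda=\log_2(2d)$.

In \texttt{word2vec}, $P_{ij}$ counts the occurrences of word $i$ with context $j$, and $N_{ij}=\lambda\nu_j\sum_lP_{il}$. Here $\lambda\ge1$ is the number of negative samples and $\nu$ is their distribution~\cite{LG}. These counts are admissible with $\bQ=\bN$ and $b_j=\nu_j/\min_l\nu_l$. When $\nu$ is proportional to the context counts or to their $3/4$ power, $\bar b$ is at most the total number of word--context pairs in the corpus.

\subsection{Algorithms}
Since $h''\le1/4$, a suitable step from $\Theta$ along a nonzero matrix $\bZ$ increases $f$ by at least
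\[
\score(\bZ)=\frac{2\ip{\nabla f(\Theta)}{\bZ}^2}{\ip{\bW}{\bZ^{\circ2}}}.
\]
The score does not depend on the scale of $\bZ$. Algorithm~\ref{alg} repeatedly selects a rank one matrix of large score and refits. We allow any refit that satisfies
\begin{equation}\label{eq:refit}
f(\Theta_{t+1})\ge f(\Theta_t)+\score(\bZ_t),\qquad \ip{\nabla f(\Theta_{t+1})}{\Theta_{t+1}}\ge0 .
\end{equation}
The fully corrective step of~\cite{SGS,KEDN}, which maximizes $f$ over the span in Step~4, satisfies~\eqref{eq:refit} whenever the maximum exists. So does the step along $\bZ_t$ followed by the best rescaling by a factor in $[0,1]$, which always exists. We work with real arithmetic throughout.

\begin{algorithm}[h]
\caption{Greedy low rank maximization}\label{alg}
\begin{algorithmic}[1]
\STATE $\Theta_0\gets\mathbf0$
\FOR{$t=0,\dots,k-1$}
\STATE $\bZ_t=\bu_t\bv_t^\top\gets\texttt{Select}(\nabla f(\Theta_t))$
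\STATE choose $\Theta_{t+1}\in\mathrm{span}\{\bu_i\bv_j^\top:i,j\le t\}$ satisfying~\eqref{eq:refit}
\ENDFOR
\STATE \textbf{return} $\Theta_k$
\end{algorithmic}
\end{algorithm}

For logistic PCA, $\texttt{Select}(\bM)$ returns a top singular pair of $\bM$, whose score is $2\|\bM\|_2^2$. This is the algorithm \geco\ of~\cite{SGS}.

For general admissible counts we use a different rule, and call the algorithm \sgeco. Let $\alpha$ range over the numbers $2^l\min_ia_i$, $l\ge0$, up to the first that is at least $\sum_ia_i$. Let $\beta$ range over the corresponding numbers for $\bb$. For each pair, solve within a factor $2$ the semidefinite program
\begin{equation}\label{eq:sdp}
\max\sum_{i,j}M_{ij}\ip{\xi_i}{\zeta_j}\quad\text{s.t.}\quad\|\xi_i\|,\|\zeta_j\|\le1,\quad\sum_ia_i\|\xi_i\|^2\le\alpha,\quad\sum_jb_j\|\zeta_j\|^2\le\beta .
\end{equation}
Apply Fact~\ref{fact:an} to the matrix $(M_{ij}\|\xi_i\|\|\zeta_j\|)$, and form the rank one matrix $\bZ_{\alpha\beta}=(x_iy_j\|\xi_i\|\|\zeta_j\|)$. Return the matrix of largest score among all the $\bZ_{\alpha\beta}$ and their entrywise squares. Each selection takes polynomial time.

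\begin{rem}
The entrywise squares replace a smoothness assumption. If the curvature $\ip{\bW}{\bZ^{\circ2}}$ is much larger than $\ip{\bQ}{\bZ^{\circ2}}$, the excess consists of positive counts. Then $\bZ^{\circ2}$ is itself a good first direction.
\end{rem}

\section{Analysis}
All our upper bounds follow one plan. We replace a nearly optimal rank $r$ matrix by a matrix $\bX$ of higher rank and controlled size, and then apply the following lemma. Its proof is the usual one for greedy approximation~\cite{SGS}. The work lies in constructing $\bX$. All proofs are in the appendix.

\begin{lemma}\label{lem:progress}
Let $f(\bX)>0$, and suppose that $\score(\bZ_t)\ge\ip{\nabla f(\Theta_t)}{\bX}^2/\Gamma$ at each step where this inner product is positive. Then
\[
f(\Theta_k)\ge\frac{kf(\bX)^2}{\Gamma+kf(\bX)}\ge f(\bX)-\frac\Gamma k .
\]
For \geco\ on logistic PCA the hypothesis holds with $\Gamma=\frac12\rank(\bX)\|\bX\|_F^2$.
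\end{lemma}

\subsection{Approximation without Extra Rank}
Our first result says that the spectrum of the centered data determines the optimal gain up to a factor $O(r\log d)$.

\begin{theorem}\label{thm:ratio}
For logistic PCA on any $\bA\in[0,1]^{n\times d}$ and any $r\ge1$,
\begin{equation}\label{eq:spectral}
2\sum_{i\le r}\sigma_i(\bG)^2\;\le\;\opt\;\le\;1296\,r\sum_{i\le r\Lambda}\sigma_i(\bG)^2 .
\end{equation}
Moreover, for every $k$ the iterates of \geco\ satisfy
\[
f(\Theta_k)\ge\frac1{648\,r}\cdot\frac{k}{k+4r\Lambda}\,\opt .
\]
\end{theorem}

The proof shows that a row with gain $\gamma$ has correlation $\Omega(\sqrt{\gamma/r})$ with a unit vector in $\bD_s\cV$, where $\cV$ is the row space of the optimum and $s$ is about $\gamma$. The same statement drives the weighted case.

\begin{theorem}\label{thm:w2v}
For any admissible counts and any $r\ge1$, the first iterate of \sgeco\ satisfies
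\[
f(\Theta_1)\ge\frac{c}{r^2\Lambda}\,\opt .
\]
\end{theorem}

\begin{rem}
The left side of~\eqref{eq:spectral} is achieved by four times the rank $r$ truncated SVD of $\bG$. So ordinary PCA is an $O(r\log d)$-approximation for logistic PCA. A binary matrix of sign rank $r$ has $\opt=nd\log2$, and the right side then gives Forster's bound up to a factor $O(\sqrt\Lambda)$.
\end{rem}

\subsection{Reaching the Optimum}
With more steps, both algorithms recover almost all of the gain.

\begin{theorem}\label{thm:scheme}
Let $r\ge1$ and $0<\eps\le1/2$. Then $f(\Theta_k)\ge(1-\eps)\opt$ in each of the following cases:
\begin{enumerate}
\item[(a)] \geco\ is run on any logistic PCA instance, and $k\ge(r/\eps)^{Cr}\Lambda$;
\item[(b)] \sgeco\ is run on any admissible counts, and $k\ge(r/\eps)^{Cr}\Lambda^2$.
\end{enumerate}
\end{theorem}

The key observation is that all rows with gain about $\gamma$ have their large entries in one common set of $O(r\gamma)$ columns. Outside this set we keep the optimum unchanged. On it, we replace each row by one of $(r/\eps)^{O(r)}$ bounded vectors.

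\subsection{Noisy Data}
A small amount of noise removes the exponential dependence on $r$.

\begin{theorem}\label{thm:noise}
Let $r\ge1$ and $0<\eps,\eta\le1/2$. Suppose that either all entries of $\bA$ lie in $[\eta,1-\eta]$, or they are independent Bernoulli variables with arbitrary means in $[\eta,1-\eta]$. Then \geco\ satisfies
\[
f(\Theta_k)\ge(1-\eps)\opt\qquad\text{for all }k\ge\frac{Cr^6\log^2(2nd)}{\eps^4\eta^2}.
\]
In the Bernoulli case this holds with probability at least $1-e^{-(n+d)}$.
\end{theorem}

\begin{rem}
The matrix of means need not have low rank, and $\opt$ is the optimum for the observed data over unbounded matrices. The theorem covers label smoothing, random flips of an adversarial binary matrix, and the block model probabilities used in the clustering experiment of~\cite{KEDN} when the entries are sampled independently.
\end{rem}

\section{Lower Bounds}
We now show that the losses in $r$ and in $d$ are real. First, a polynomial loss in $r$ survives any polynomial number of steps.

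\begin{theorem}\label{thm:lower}
For every integer $p\ge1$ there is $c_p>0$ such that the following hold for logistic PCA, for infinitely many $r$ and with $k=r^p$.
\begin{enumerate}
\item[(a)] There is $\bA\in[0,1]^{d\times d}$ with $d\le36r^{27p}$ and $\opt\ge d^2/6$ on which every run of \geco\ has $f(\Theta_k)\le r^{-c_p}\opt$.
\item[(b)] Let $n=18r^{27p}$. Consider any randomized algorithm that returns a matrix of rank at most $k$ and sees an $n\times n$ instance only through gradients with adversarial errors of spectral norm at most $r^{-3p}n$. However many gradients it uses, its expected gain is at most $r^{-c_p}\opt$ on some binary matrix of sign rank at most $r$.
\end{enumerate}
\end{theorem}

The proof constructs a sign matrix of low sign rank whose spectral norm becomes smaller than any given power of $r$, relative to its size, once a small fraction of its entries is damped. Fitting the other entries then requires enormous values, and a tiny fraction of flipped labels makes such values too costly.

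\begin{rem}
Together, Theorems~\ref{thm:ratio} and~\ref{thm:lower} show that the worst case ratio of \geco\ after $r^p$ steps is $r^{-\Theta_p(1)}$, apart from the factor $\log d$. The noise in Theorem~\ref{thm:noise} therefore cannot be dropped.
\end{rem}

Second, the logarithm is needed even to compete with rank one. For fixed $r$ and $\eps$, the number of steps in Theorem~\ref{thm:scheme}(a) thus has the optimal order.

\begin{theorem}\label{thm:log}
For every square integer $m\ge4$ and every $k\le\sqrt m$ there is $\bA\in[0,1]^{d\times d}$ with $d\le6m$ on which fully corrective \geco\ has $f(\Theta_k)\le(50k/\log m)f_1^\star$.
\end{theorem}

\section{Conclusion}
Greedy rank one updates have approximation guarantees for logistic PCA and \texttt{word2vec} on every input, although the objectives have no restricted strong concavity. Two questions remain open. The worst case number of steps needed for a constant ratio is superpolynomial in $r$ and at most $r^{O(r)}\log d$, and we do not know where in this range it lies. Also, our lower bounds concern greedy and algorithms with inexact gradients. They do not rule out a better ratio for an arbitrary polynomial time algorithm.

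\appendix
\section{Supplement}

\subsection{Preliminaries and Proof of Lemma~\ref{lem:progress}}
The function $\psi$ is concave and increasing, with $\psi(0)=0$, $\psi'\le1$ and $\log2-e^{-t}\le\psi(t)\le\log2$. In particular $h(t)\ge|t|/2-\log2$. From $t^2/8-t^4/192\le h(t)\le t^2/8$, and from $h''\ge2/11$ on $[-1,1]$, we get
\begin{equation}\label{eq:h}
h(t)\ge t^2/9\quad(|t|\le1),\qquad th'(t)-h(t)=\int_0^{|t|}uh''(u)\,du\ge\frac{\min(1,t^2)}{11}.
\end{equation}
Each $f_{ij}$ is concave, vanishes at $0$ and is at most $W_{ij}\log2$. Hence
\begin{equation}\label{eq:shrink}
f_{ij}(\lambda t)\ge\lambda f_{ij}(t)\ge f_{ij}(t)-W_{ij}\log2\qquad(0\le\lambda\le1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
The sequence $\Delta_t=f(\bX)-f(\Theta_t)$ is nonincreasing, and we may assume $\Delta_k>0$. By concavity and~\eqref{eq:refit},
\[
\Delta_t\le\ip{\nabla f(\Theta_t)}{\bX-\Theta_t}\le\ip{\nabla f(\Theta_t)}{\bX}.
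\]
So $\Delta_{t+1}\le\Delta_t-\Delta_t^2/\Gamma$, which gives $1/\Delta_{t+1}\ge1/\Delta_t+1/\Gamma$. Summing over $t$ and using $\Delta_0=f(\bX)$ proves the bound. For \geco, use $\ip\bM\bX^2\le\|\bM\|_2^2\rank(\bX)\|\bX\|_F^2$.
\end{proof}

\paragraph{The reference matrix.}
The following notation is used in the proofs of Theorems~\ref{thm:ratio}--\ref{thm:noise}. We may assume $r\le\min(n,d)$ and $\opt>0$. Write $f_i(\bx)=\sum_jf_{ij}(x_j)$. Fix a matrix $\Theta^\star$ of rank at most $r$, with $F=f(\Theta^\star)>0$ and row space $\cV$. At the end of each proof we let $F\to\opt$. Put
\[
\gamma_i=f_i(\Theta_i^\star)/a_i,\qquad\text{so that}\qquad F=\sum_ia_i\gamma_i,\qquad\gamma_i\le2\bar b .
\]
Replacing each row by its best multiple with a factor in $[0,1]$ does not increase the rank or decrease the gain. So we may assume that $\lambda\mapsto f_i(\lambda\Theta_i^\star)$ has nonnegative derivative at $\lambda=1$. Then~\eqref{eq:h} gives
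\begin{equation}\label{eq:norm}
a_i\sum_jb_j\min\{1,(\Theta_{ij}^\star)^2\}\le\sum_jW_{ij}\min\{1,(\Theta_{ij}^\star)^2\}\le11a_i\gamma_i .
\end{equation}
Rows with $\gamma_i=0$ are thus zero. We leave them zero in every construction and ignore them.

\paragraph{Levels.}
A \emph{level} is one of the numbers $\frac12,1,2,4,\dots$. For each level $s$, fix $\bD_s$ and $\sJ_s$ as in Fact~\ref{fact:cap} for $\cV$. Note that $\sJ_{1/2}=\emptyset$, because $b_j\ge1$. For $y>0$ let $\lev(y)$ be the largest level not exceeding $y$, or $\frac12$ if there is none. In both cases $s=\lev(y)$ satisfies
\begin{equation}\label{eq:lev}
s>y/2,\qquad b(\sJ_s)\le y .
\end{equation}
We only use $y\le44r\bar b\le44\bar b^2$, so $O(\Lambda)$ levels occur.

\subsection{Proof of Theorem~\ref{thm:ratio}}
Let $s_i=\lev(\gamma_i/8)$. Call row $i$ \emph{light} if $\sum_{j\in\sJ_{s_i}}W_{ij}\le a_i\gamma_i/2$, and \emph{heavy} otherwise.

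\begin{lemma}\label{lem:row}
For any admissible counts and every light row $i$, there is $\by_i\in\bD_{s_i}\cV$ with $\|\by_i\|_b=1$ and
\[
\ip{\bG_i}{\by_i}\ge\frac{a_i}{36}\sqrt{\frac{\gamma_i}r}.
\]
\end{lemma}
\begin{proof}
Let $\bx=\bD_{s_i}\Theta_i^\star$. By~\eqref{eq:shrink} and lightness, $f_i(\bx)\ge a_i\gamma_i/2$, so $\bx\ne0$. We take $\by_i=\bx/\|\bx\|_b$.

If $\|\bx\|_\infty\le1$, then~\eqref{eq:h} and $W_{ij}\ge a_ib_j$ give
\[
\ip{\bG_i}\bx=f_i(\bx)+\sum_jW_{ij}h(x_j)\ge a_i\Big(\frac{\gamma_i}2+\frac{\|\bx\|_b^2}9\Big)\ge\frac{a_i\sqrt{2\gamma_i}}3\,\|\bx\|_b .
\]
Otherwise let $\bx'=\bx/\|\bx\|_\infty$. Concavity gives $f_i(\bx')\ge0$, so $\ip{\bG_i}{\bx'}\ge a_i\|\bx'\|_b^2/9$. Since $\bx'\in\bD_{s_i}\cV$ and $\|\bx'\|_\infty=1$, Fact~\ref{fact:cap} and~\eqref{eq:lev} give $\|\bx'\|_b^2\ge s_i/r\ge\gamma_i/(16r)$. The claim follows in both cases.
\end{proof}

For logistic PCA every row is light, by~\eqref{eq:lev}. Also $\gamma_i\le d\log2$, so the $s_i$ take at most $\Lambda$ values. The vectors $\by_i$ therefore lie in one subspace of dimension at most $r\Lambda$, and
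\[
\frac F{1296\,r}\le\sum_i\ip{\bG_i}{\by_i}^2\le\sum_{i\le r\Lambda}\sigma_i(\bG)^2 .
\]
This is the upper bound in~\eqref{eq:spectral}. The lower bound follows from $f(\bX)\ge\ip\bG\bX-\|\bX\|_F^2/8$, applied to four times the truncated SVD of $\bG$.

Now let $\bX$ have rows $4\ip{\bG_i}{\by_i}\by_i$. The same inequality gives $f(\bX)\ge\|\bX\|_F^2/8\ge F/(648r)$. Since $\rank(\bX)\le r\Lambda$, Lemma~\ref{lem:progress} applies with $\Gamma=4r\Lambda f(\bX)$ and gives the bound for \geco. \qed

\subsection{Proof of Theorem~\ref{thm:w2v}}
Say that $\bY$ is a \emph{Gram matrix of size $S$} if $Y_{ij}=\ip{\xi_i}{\zeta_j}$ for vectors of norm at most one with
\[
\Big(\sum_ia_i\|\xi_i\|^2\Big)\Big(\sum_jb_j\|\zeta_j\|^2\Big)\le S .
\]
Setting columns to zero preserves this property.

\begin{lemma}\label{lem:gram}
If every row of $\bY$ lies in $\bD_s\cV$ and has $\|\bY_i\|_b^2\le s/r$, then $\bY$ is a Gram matrix of size $r\sum_ia_i\|\bY_i\|_b^2$.
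\end{lemma}
\begin{proof}
Take a basis of $\bD_s\cV$ that is orthonormal for $\|\cdot\|_b$, and let $e_j$ list the $j$th coordinates of the basis vectors. Fact~\ref{fact:cap} says that $\|e_j\|^2\le r/s$, and orthonormality gives $\sum_jb_j\|e_j\|^2\le r$. Let $\zeta_j=\sqrt{s/r}\,e_j$, and let $\xi_i$ be $\sqrt{r/s}$ times the coefficient vector of $\bY_i$.
\end{proof}

\begin{lemma}\label{lem:sel}
Let $\bY$ be a Gram matrix of size $S$ with $\ip\bM\bY>0$. Then a positive multiple $\bZ$ of one of the matrices $\bZ_{\alpha\beta}$ computed from $\bM$ satisfies
\[
|Z_{ij}|\le1,\qquad\ip\bQ{\bZ^{\circ2}}\le4S,\qquad\ip\bM\bZ\ge c\ip\bM\bY .
\]
\end{lemma}
\begin{proof}
Let $\alpha_0=\sum a_i\|\xi_i\|^2$ and $\beta_0=\sum b_j\|\zeta_j\|^2$. Suppose first that $\alpha_0\ge\min a_i$ and $\beta_0\ge\min b_j$. Then the vectors are feasible in~\eqref{eq:sdp} for a pair with $\alpha\le2\alpha_0$ and $\beta\le2\beta_0$. The matrix $\bZ_{\alpha\beta}$ has entries in $[-1,1]$ and $\ip\bQ{\bZ_{\alpha\beta}^{\circ2}}\le\alpha\beta$, and Fact~\ref{fact:an} gives the last claim.

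If $\alpha_0<\min a_i$, scale the $\xi_i$ up until equality holds. Their norms remain at most one. Do the same for the $\zeta_j$, apply the first case, and scale the result back down by the same factors.
\end{proof}

Partition the rows according to $s_i$ and to whether they are light. Some class $\sR$, with level $s$, has $F'=\sum_{i\in\sR}a_i\gamma_i\ge cF/\Lambda$. We build a Gram matrix $\bY$, supported on the rows in $\sR$, of size $F'/8$ and with $\ip\bG\bY\ge F'/(144r)$.

If the class is light, let $\bY_i=\sqrt{\gamma_i/(16r)}\,\by_i$ and apply Lemmas~\ref{lem:row} and~\ref{lem:gram}. If it is heavy, let $\bY$ be the indicator of $\sR\times\sJ_s$, which has size $F'/8$ by~\eqref{eq:lev}. Since $\bG=\bW/2-\bN\ge\bW/2-\bQ$ entrywise, $\ip\bG\bY\ge F'/4-F'/8$.

Lemma~\ref{lem:sel}, with $\bM=\bG=\nabla f(\mathbf0)$, gives $\bZ$ with $\ip\bQ{\bZ^{\circ2}}\le F'$ and $\ip\bG\bZ\ge cF'/r$. Let $\bR=\bZ^{\circ2}$. If $\ip\bW\bR\le4F'$, then $\score(\bZ)\ge cF'/r^2$. Otherwise
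\[
\ip\bG\bR\ge\tfrac12\ip\bW\bR-F'\ge\tfrac14\ip\bW\bR .
\]
As $\ip\bW{\bR^{\circ2}}\le\ip\bW\bR$, this gives $\score(\bR)\ge\ip\bW\bR/8\ge F'/2$. In both cases $f(\Theta_1)\ge cF/(r^2\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:scheme}}
In this proof and the next, let $s_i=\lev(22r\gamma_i)$.

\begin{lemma}\label{lem:large}
The vector $\bx=\bD_{s_i}\Theta_i^\star$ satisfies $\|\bx\|_\infty\le1$ and $\|\bx\|_b^2\le11\gamma_i<s_i/r$. In particular, $|\Theta_{ij}^\star|\le1$ for $j\notin\sJ_{s_i}$.
\end{lemma}
\begin{proof}
Let $\bx'=\bx/\max(1,\|\bx\|_\infty)$. Then $|x_j'|\le\min(1,|\Theta_{ij}^\star|)$, so~\eqref{eq:norm} and~\eqref{eq:lev} give $\|\bx'\|_b^2\le11\gamma_i<s_i/r$. By Fact~\ref{fact:cap}, $\|\bx'\|_\infty<1$. This forces $\bx'=\bx$.
\end{proof}

Let $\clip$ denote projection onto $[-B,B]$, where $B\ge1$. We approximate clipped rows from above, because the positive counts need not be dominated by $\bQ$.

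\begin{lemma}\label{lem:bracket}
For every set $\sJ$ of columns and $\delta\in(0,1)$ there is a family of at most $(CrB/\delta)^{Cr}$ vectors in $[-B,B]^{\sJ}$ such that each $\bx\in\cV$ has a member $\bz$ with
\[
z_j\ge\clip(x_j)\quad(j\in\sJ),\qquad\sum_{j\in\sJ}b_j\big(z_j-\clip(x_j)\big)\le\delta\,b(\sJ).
\]
\end{lemma}
\begin{proof}
Choose $v_j\in\R^r$ so that each $\bx\in\cV$ has the form $x_j=\ip u{v_j}$. Let $m=\lceil4B/\delta\rceil$ and $\theta=2B/m$. Consider the points $(v_j,t)\in\R^{r+1}$ with $j\in\sJ$ and $t\in\{-B,-B+\theta,\dots,B-\theta\}$. For each $\bx$, the points with $x_j>t$ are cut out by a halfspace.

Replace each point by $\lceil b_j\rceil\le2b_j$ distinct nearby copies. Finitely many subsets of the points are cut out by halfspaces, each by one whose boundary avoids all the points. So if the copies are close enough, the corresponding sets of copies are also cut out by halfspaces. Apply Fact~\ref{fact:cont} to the copies with $\rho=\delta/(8B)$. To each container associate the vector
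\[
z_j=-B+\theta\cdot\#\{t:\text{all copies of }(v_j,t)\text{ lie in the container}\}.
\]
The number $-B+\theta\cdot\#\{t:x_j>t\}$ lies in $[\clip(x_j),\clip(x_j)+\theta]$. So the container for $\bx$ gives $z_j\ge\clip(x_j)$, with total weighted excess at most $\theta\,b(\sJ)+\theta\cdot2\rho m\,b(\sJ)\le\delta\,b(\sJ)$.
\end{proof}

Take $B=\log(44/\eps)$ and $\delta=\eps/(88r)$. For each level $s$, fix the family of Lemma~\ref{lem:bracket} for $\sJ_s$. It has at most $K=(r/\eps)^{Cr}$ members. Define $\bX_i$ to equal $\Theta_i^\star$ outside $\sJ_{s_i}$, and to equal the member associated with $\Theta_i^\star$ on $\sJ_{s_i}$.

By Lemma~\ref{lem:large}, $\bX$ is obtained from $\Theta^\star$ by clipping all entries and then raising some of them. Clipping costs at most $W_{ij}e^{-B}$ at each entry with $|\Theta_{ij}^\star|>B$. By~\eqref{eq:norm}, the total is at most $11e^{-B}F=\eps F/4$. Raising an entry by $t$ costs at most $N_{ij}t\le a_ib_jt$. By~\eqref{eq:lev}, the total is at most $22r\delta F=\eps F/4$. Hence
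\begin{equation}\label{eq:Xgood}
f(\bX)\ge(1-\eps/2)F .
\end{equation}

(a) We have $\rank(\bX)\le C\Lambda(r+K)$ and $\|\bX\|_F^2\le11F+22rB^2F$. So Lemma~\ref{lem:progress} applies with $\Gamma\le(r/\eps)^{Cr}\Lambda F$, and~\eqref{eq:Xgood} gives the claim.

(b) Split $\bX$ into pieces as follows. For each level $s$, take the rows with $s_i=s$ and the columns outside $\sJ_s$. By Lemmas~\ref{lem:gram} and~\ref{lem:large}, this piece is a Gram matrix of size $11rF$. For each level $s$ and each member $\bz$ of its family, take the rows that use $\bz$ and the columns in $\sJ_s$. By~\eqref{eq:lev}, this rank one piece is $B$ times a Gram matrix of size $22rF$.

There are at most $C\Lambda K$ pieces. So if $\bM=\nabla f(\Theta_t)$ has $\ip\bM\bX>0$, Lemma~\ref{lem:sel} gives a multiple $\bZ$ of a candidate with
\[
|Z_{ij}|\le1,\qquad\ip\bQ{\bZ^{\circ2}}\le88rF,\qquad\ip\bM\bZ\ge\frac{c\ip\bM\bX}{B\Lambda K}.
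\]
It remains to bound its curvature. The matrix $\bR=\bZ^{\circ2}$ has rank one and entries in $[0,1]$. By concavity of $\psi$,
\[
\opt\ge f(\bR)\ge\psi(1)\ip\bP\bR+\psi(-1)\ip\bN\bR=\psi(1)\ip\bW\bR-\ip\bN\bR .
\]
Since $\psi(1)>1/3$ and $\bN\le\bQ$, we get $\ip\bW\bR\le267r\opt$. So Lemma~\ref{lem:progress} applies with $\Gamma=CrB^2K^2\Lambda^2\opt$, and~\eqref{eq:Xgood} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}
For a matrix $\bY$ let $e_{ij}(\bY)=\frac12-G_{ij}\sign(Y_{ij})\in[0,1]$, which measures the disagreement between $Y_{ij}$ and the data. We claim that every $\bY$ of rank at most $r$ satisfies
\begin{equation}\label{eq:noisy}
\sum_{(i,j)\in\sE}e_{ij}(\bY)\ge\frac\eta2|\sE|-m_0,\qquad\text{where }\sE=\{(i,j):|Y_{ij}|\ge1\}.
\end{equation}
If all entries of $\bA$ lie in $[\eta,1-\eta]$, this holds with $m_0=0$. In the Bernoulli case, fix $\sE$ and the signs on it. The left side is a sum $\Sigma$ of independent Bernoulli variables with means at least $\eta$, so $\mathbb Ee^{-\Sigma}\le e^{-\eta|\sE|/2}$. By Markov's inequality,~\eqref{eq:noisy} fails with probability at most $e^{-m_0}$. Fact~\ref{fact:warren}, applied to the polynomials $\ip{u_i}{v_j}\pm1$ in $r(n+d)$ variables, shows that at most $(32e\,nd)^{r(n+d)}$ signed sets occur. So~\eqref{eq:noisy} holds with the stated probability for $m_0=Cr(n+d)\log(2nd)$.

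\paragraph{Construction of $\bX$.}
Fix a row $i$, and write $\bx=\Theta_i^\star$, $\gamma=\gamma_i$, $\sJ=\sJ_{s_i}$ and $e_j=e_{ij}(\Theta^\star)$. Let $\bx^\circ$ be $\bx$ with its entries in $\sJ$ set to zero. By Lemma~\ref{lem:large} and~\eqref{eq:lev},
\[
\|\bx^\circ\|_\infty\le1,\qquad\|\bx^\circ\|^2\le11\gamma,\qquad|\sJ|\le22r\gamma .
\]
If $f_i(\bx^\circ)\ge\gamma$, set $\bX_i=\bx^\circ$. Otherwise $\sum_{j\in\sJ}f_{ij}(x_j)>0$. Since $f_{ij}(x_j)\le\log2-e_j|x_j|$, it follows that
\begin{equation}\label{eq:errors}
\sum_{j\in\sJ}e_j|x_j|\le22r\gamma .
\end{equation}
In this case let $s_i'=\lev(\eps\gamma)$ and $\by=\bD_{s_i'}\bx$. By~\eqref{eq:shrink}, \eqref{eq:lev} and Fact~\ref{fact:cap},
\[
f_i(\by)\ge(1-\eps)\gamma,\qquad\|\by\|_\infty^2\le\frac{2r}{\eps\gamma}\|\by\|^2 .
\]
Put $\tau=\|\by\|/\sqrt{88r\gamma}$ and $\tau_0=352r^2/(\eps\eta)$. If $\tau\le\tau_0$, set $\bX_i=\by$. Otherwise call the row \emph{bad} and set $\bX_i=0$.

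\paragraph{Bad rows carry little gain.}
For a bad row let $\sE_i=\{j:|y_j|\ge\tau\}$. As $\tau>1$, we have $\sE_i\subseteq\sJ$. The squared norm of $\by$ outside $\sE_i$ is at most $11\gamma+22r\gamma\tau^2\le\|\by\|^2/2$. The bound on $\|\by\|_\infty$ therefore gives $|\sE_i|\ge\eps\gamma/(4r)$. By~\eqref{eq:errors},
\[
\sum_{j\in\sE_i}e_j\le\frac{22r\gamma}\tau\le\frac{88r^2}{\eps\tau_0}|\sE_i|=\frac\eta4|\sE_i| .
\]
Fix a level, and form the matrix whose rows are $\by/\tau$ for the bad rows with that value of $s_i'$, and zero otherwise. It has rank at most $r$, so~\eqref{eq:noisy} gives $\sum|\sE_i|\le4m_0/\eta$ over these rows. Summing over levels, the bad rows have total gain at most $F_0=Cr\Lambda m_0/(\eps\eta)$.

Thus $f(\bX)\ge(1-\eps)F-F_0$, while $\rank(\bX)\le Cr\Lambda$ and $\|\bX\|_F^2\le88r\tau_0^2F$. For the stated $k$, Lemma~\ref{lem:progress} gives $f(\Theta_k)\ge(1-2\eps)\opt-F_0$. (This is trivial if $f(\bX)\le0$.) If $F_0\le\eps\opt$, we obtain $f(\Theta_k)\ge(1-3\eps)\opt$.

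\paragraph{The case of small gain.}
If $F_0>\eps\opt$, then $m_0>0$ and $\bA$ is binary. Assume $n\le d$; otherwise exchange rows and columns in this paragraph. We have $\opt\le qd\log2$ for
\[
q=\min\Big\{n,\ \big\lceil Cr^2\log^2(2nd)/(\eps^2\eta)\big\rceil\Big\}.
\]
Let $B=\log(2/\eps)$, and let $\bX$ equal $2B\bG$ on the first $q$ rows and zero elsewhere. Then $f(\bX)=qd\,\psi(B)\ge(1-\eps)qd\log2$, and Lemma~\ref{lem:progress} applies with $\Gamma=q^2B^2d/2$. The stated $k$ exceeds $qB^2/\eps$, so $f(\Theta_k)\ge(1-2\eps)qd\log2\ge(1-2\eps)\opt$. Replacing $\eps$ by $\eps/3$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix an integer $\beta\ge1$ with $2^\beta>(71\beta)^{12p}$. For a large integer $q$ put
\[
r=3(71\beta)^q,\qquad\mu=6\exp\big(-64^{-\beta}q/8\big),\qquad m=18r^{24p}.
\]
For some $c_p>0$ and all large $q$ we have $1/r\le\mu\le r^{-c_p}/6$.

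\begin{lemma}\label{lem:gadget}
For all large $q$ there are $\bH\in\{\pm1\}^{m\times m}$ of sign rank at most $r/3$ and $\Omega\in[0,1]^{m\times m}$ such that
\[
\sum_{i,j}(1-\Omega_{ij})\le\mu m^2,\qquad\|\Omega\circ\bH\|_2\le r^{-6p}m .
\]
\end{lemma}
\begin{proof}
Let $g(z)=\sum_{i\le q}\cos z_i$ on the torus $(\R/2\pi\mathbb Z)^q$. Put $M=\beta q$, $T=8^{-\beta}q$ and $\omega_0=16\beta8^\beta$, so that $T\omega_0=16M$.

\emph{Sign rank.} The function $\sin(\omega_0t)$ has at most $12M$ zeros in $[-T,T]$. Let $\phi$ be a polynomial with exactly these zeros, all simple, and with the same sign as $\sin(\omega_0t)$ on $[-T,T]$. Then $\phi(g(z))$ is a trigonometric polynomial whose frequencies $\xi\in\mathbb Z^q$ satisfy $\|\xi\|_1\le12M$. Their number is at most
\[
2^q\binom{q+12M}q\le\big(2e(1+12\beta)\big)^q\le r/3 .
\]
So every matrix of the form $\big(\phi(g(x_i-y_j))\big)$ has rank at most $r/3$.

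\emph{A window.} Let $w$ be the convolution of the indicator of $[-3T/4,3T/4]$ with $M$ copies of the uniform density on $[-T/(4M),T/(4M)]$. Then $0\le w\le1$, $w=1$ on $[-T/2,T/2]$, and $w=0$ outside $[-T,T]$. Moreover $w(t)=\int\hat w(\omega)e^{\mathrm i\omega t}d\omega$, with
\[
|\hat w(\omega)|\le\frac1\pi\min\Big\{\frac{3T}4,\frac1{|\omega|}\Big\}\min\Big\{1,\frac{4M}{T|\omega|}\Big\}^M .
\]
Integrating, we get for every integer $l\ne0$
\begin{equation}\label{eq:window}
\int|\hat w|\le3M,\qquad\int_{|\omega|>|l|\omega_0/2}|\hat w|\le(2|l|)^{-M}.
\end{equation}

\emph{Fourier coefficients.} Let
\[
\Phi(z)=w(g(z))\sign\phi(g(z))=w(g(z))\sign\sin(\omega_0g(z)).
\]
The series $\sign\sin t=\sum_{l\text{ odd}}\frac2{\mathrm i\pi l}e^{\mathrm ilt}$ has uniformly bounded symmetric partial sums, so we may integrate term by term. Each Fourier coefficient of $e^{\mathrm i\omega g(z)}$ is, in absolute value, a product of $q$ Bessel function values $|J_\nu(\omega)|$ of integer order. It is therefore at most $\min(1,|\omega|^{-q/3})$, by Landau's uniform bound $|J_\nu(\omega)|\le|\omega|^{-1/3}$~\cite{Lan}. Using~\eqref{eq:window}, $\omega_0/2\ge8^\beta$ and $q\ge3$, we obtain for every $\xi$
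\begin{align*}
|\hat\Phi(\xi)|&\le\sum_{l\text{ odd}}\frac2{\pi|l|}\int|\hat w(\omega)|\min\big\{1,|l\omega_0+\omega|^{-q/3}\big\}\,d\omega\\
&\le\sum_{l\text{ odd}}\frac2{\pi|l|}\Big[3M\big(|l|\omega_0/2\big)^{-q/3}+(2|l|)^{-M}\Big]\le7M2^{-M}.
\end{align*}
By the choice of $\beta$, this is at most $r^{-12p}/3$ for large $q$. Since $|\Phi|\le1$, Parseval's identity gives $\sum_\xi|\hat\Phi(\xi)|^4\le r^{-24p}/9$.

\emph{Sampling.} Draw $x_1,\dots,x_m,y_1,\dots,y_m$ independently and uniformly from the torus. Let $H_{ij}=\sign\phi(g(x_i-y_j))$, which is almost surely nonzero, and $\Omega_{ij}=w(g(x_i-y_j))$. Expand the sum of fourth powers of the singular values of $\Omega\circ\bH$ over two row indices and two column indices. Terms with distinct rows and distinct columns have mean $\sum_\xi|\hat\Phi(\xi)|^4$, and there are at most $2m^3$ other terms. Hence
\[
\mathbb E\|\Omega\circ\bH\|_2^4\le m^4r^{-24p}/9+2m^3\le m^4r^{-24p}/3 .
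\]
By Hoeffding's inequality, $\mathbb E(1-\Omega_{ij})\le\Pr(|g|>T/2)\le2e^{-T^2/(8q)}=\mu/3$. By Markov's inequality, both claimed bounds hold with probability at least $1/3$.
\end{proof}

Let $L=r^{3p}$ and $n=Lm$. For $a\in\mathbb Z_L$ let $\bS^{(a)}\in\{\pm1\}^{L\times L}$ equal $-1$ exactly at the positions $(i,\pi_a(i))$, where $\pi_a(i)=i+a\bmod L$. It is the sign of $(\pi_a(i)-j)^2-\frac12$, which has rank at most $3$. So $\bG^{(a)}=\frac12\bS^{(a)}\otimes\bH$ defines a binary instance of sign rank at most $r$, with $\opt=n^2\log2$. Let $\bar\bH=\one\one^\top\otimes\bH$ and $\bar\Omega=\one\one^\top\otimes\Omega$. The average of the $\bG^{(a)}$ is $\bar\bG=(\frac12-\frac1L)\bar\bH$, and
\begin{equation}\label{eq:diff}
\bG^{(a)}-\bar\bG=-\big(\Pi_a-\one\one^\top/L\big)\otimes\bH,\qquad\|\bG^{(a)}-\bar\bG\|_2\le m,
\end{equation}
where $\Pi_a$ is the permutation matrix of $\pi_a$. Let $\bar f$ be the gain for $\bar\bG$. It is the average of the gains of the $L$ instances.

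\begin{lemma}\label{lem:avg}
For large $q$, every $\Theta$ of rank at most $k=r^p$ has $\bar f(\Theta)\le3\mu n^2$.
\end{lemma}
\begin{proof}
Rescale the columns of $\Theta$ by Fact~\ref{fact:cap}, applied to its row space with $s=\mu n$. Then set the rows with negative gain to zero. By~\eqref{eq:shrink}, the result $\bX$ has $\bar f(\bX)\ge\bar f(\Theta)-\mu n^2$.

Since $\bar f_{ij}(t)\le\log2-|t|/L$, every row of $\bX$ has $\|\bx\|_1\le nL$. Also $\|\bx\|^2\le\|\bx\|_\infty\|\bx\|_1\le\sqrt{k/(\mu n)}\,\|\bx\|\,nL$. Thus $\|\bx\|\le L\sqrt{kn/\mu}$ and $\|\bX\|_*\le kLn/\sqrt\mu$.

For $\lambda\in[0,1]$ we have $\lambda|t|/2-h(t)\le\lambda\log2$. Splitting $\bar\bH$ into $\bar\Omega\circ\bar\bH$ and the remainder gives
\[
\bar f(\bX)\le\|\bar\Omega\circ\bar\bH\|_2\|\bX\|_*+\sum_{i,j}(1-\bar\Omega_{ij})\le\Big(\frac{r^{-2p}}{\sqrt\mu}+\mu\Big)n^2\le2\mu n^2 .\qedhere
\]
\end{proof}

\paragraph{Part (b).}
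Answer every query with $\nabla\bar f$. By~\eqref{eq:diff}, this answer has error at most $m=r^{-3p}n$ for each of the $L$ instances. The output is then independent of $a$. By Lemma~\ref{lem:avg}, its expected gain on some instance is at most $3\mu n^2\le r^{-c_p}\opt$.

\paragraph{Part (a).}
Let $\bG$ be block diagonal. Its main block is $\bG^{(0)}$, and it has $k$ further square blocks of side $10km$, all of whose entries equal $\frac14$. Put $A_{ij}=\frac12+G_{ij}$. Then $d\le2n$ and $\opt\ge n^2\log2\ge d^2/6$.

Let $\cU$ be the space of vectors that have the form $\one\otimes\bx$ on the main block and are constant on each further block. We show by induction that all selected vectors lie in $\cU$. Suppose that $t<k$ and $\Theta_t\in\cU\otimes\cU$. This space is closed under entrywise functions. By~\eqref{eq:diff}, the gradient $\bG-h'(\Theta_t)$ is therefore the sum of a matrix in $\cU\otimes\cU$ and a matrix in $\cU^\perp\otimes\cU^\perp$ of norm at most $m$. It suffices to show that the gradient has norm greater than $m$.

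Let $\bT$ be the $k\times k$ matrix of the values that $\Theta_t$ takes on pairs of further blocks. Suppose that all entries of $\frac14\mathbf I-h'(\bT)$ were at most $1/(10k)$ in absolute value. Since $h'(t)=\frac12\tanh(t/2)$, we would have $T_{ii}>\frac12$, and $|T_{ij}|\le1/(2k)$ for $i\ne j$. Then $\bT$ would be strictly diagonally dominant, contradicting $\rank(\Theta_t)\le t<k$. So the gradient has a constant submatrix of side $10km$ whose entries exceed $1/(10k)$ in absolute value. Its norm exceeds $m$, which completes the induction.

Since $\Theta_k\in\cU\otimes\cU$, its gain on the main block equals its gain under $\bar f$, and is at most $3\mu n^2$. The further blocks contribute at most $100k^3m^2\le\mu n^2$. All other entries have $G_{ij}=0$ and contribute at most zero. Hence $f(\Theta_k)\le4\mu n^2\le r^{-c_p}\opt$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}
Let $\bG_0$ be the $m\times m$ matrix with entries $\frac12$ where $ij\le m$, and $0$ elsewhere. As $l\to\infty$, the gain of the rank one matrix with entries $\big((m+\frac12)/(ij)\big)^l$ tends to
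\[
\#\{(i,j):ij\le m\}\cdot\log2\ge\tfrac12\,m\log m\cdot\log2 .
\]
On the other hand $\sum_{j\le m/i}j^{-1/2}\le2\sqrt{m/i}$, so the Schur test gives $\|\bG_0\|_2\le\sqrt m$.

Let $\bG$ be block diagonal, consisting of $\bG_0$ and $k$ square blocks with entries $\frac14$ and distinct sides in $(4\sqrt m,5\sqrt m]$. Put $A_{ij}=\frac12+G_{ij}$, so that $d\le6m$. The $k$ blocks have distinct singular values greater than $\sqrt m$.

Suppose that \geco\ has selected the indicators of the $t$ largest of these blocks. The fully corrective step assigns the value $\log3$ to them and zero to all other entries. The gradient is then $\bG$ with these blocks removed, so the next block is selected. After $k$ steps the iterate is supported on at most $25km$ entries, and $f(\Theta_k)\le25km\log2\le(50k/\log m)f_1^\star$. \qed

\end{document}
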